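\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PM}{\mathbb{P}}
\newcommand{\EM}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\va}[1]{\mathbf{#1}}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of the quasimartingale characterization of stable type $p$.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1<p<2$. Hechner and Heinkel proved that a separable Banach space has stable type $p$ exactly when $\left(n^{-1/p}(\va X_1+\cdots+\va X_n)\right)$ is a quasimartingale for all independent centered $\va X_k$ with $\int_0^\infty\sup_k\PM(\|\va X_k\|>t)^{1/p}\,dt<\infty$. We give a short proof, based on integration over level sets in one direction and on summation by parts in the other.
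\end{abstract}

\section{Introduction}

Why should the geometry of a Banach space decide whether the normalized sums in the Marcinkiewicz--Zygmund strong law of large numbers (SLLN) form a quasimartingale? Hechner and Heinkel \cite{HH} showed that the relevant property is stable type $p$. The aim of this note is to obtain their theorem, with the same hypotheses, by a direct computation in each direction.

We first fix the notation.

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space. A $\B$-valued random variable (r.v.) $\va X$ is called centered if $\EM\|\va X\|<\infty$ and $\EM\va X=0$. We write $\va S_n:=\va X_1+\cdots+\va X_n$. The $\eps_k$ are independent uniform random signs, independent of the $\va X_k$. If $a_1^*\geq\cdots\geq a_n^*$ are the numbers $|a_1|,\ldots,|a_n|$ in non-increasing order, then $\|(a_k)\|_{p,\infty}:=\max_k k^{1/p}a_k^*$.

\begin{definition}\label{def:type}
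Let $1\leq p<2$ and $1<q\leq 2$.
\begin{enumerate}
\item $\B$ has Rademacher type $q$ if, for some constant $K$ and all finite sequences $(x_k)$ in $\B$,
\[
\Big(\EM\Big\|\sum_k\eps_kx_k\Big\|^q\Big)^{1/q}\leq K\Big(\sum_k\|x_k\|^q\Big)^{1/q}.
\]
\item $\B$ has stable type $p$ if, for some constant $C$ and all finite sequences $(x_k)$ in $\B$,
\[
\EM\Big\|\sum_k\eps_kx_k\Big\|\leq C\,\big\|(\|x_k\|)\big\|_{p,\infty}.
\]
\end{enumerate}
\end{definition}

\begin{remark}
This is the definition of stable type adopted in \cite{HH}; it agrees with the one by stable r.v.\ \cite[Proposition 9.12]{LT}. Reordering the $x_k$ does not affect $\EM\|\sum\eps_kx_k\|$, and $\max_kk^{1/p}\|x_k\|$ is smallest when the norms are non-increasing. So stable type $p$ means that, for all finite sequences,
\begin{equation}\label{eq:stable}
\EM\Big\|\sum_{k=1}^m\eps_kx_k\Big\|\leq C\max_{1\leq k\leq m}k^{1/p}\|x_k\|.
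\end{equation}
\end{remark}

The two notions are linked by a classical result, which is also the starting point in \cite{HH}:

\begin{theorem}[Maurey--Pisier \cite{MP}; Pisier \cite{P} for $p=1$]\label{th:MP}
Let $1\leq p<2$. A space of stable type $p$ has Rademacher type $q$ for some $q\in(p,2]$.
\end{theorem}

We use only its consequence for vectors of the unit ball: for some $q>p$ and some $K$,
\begin{equation}\label{eq:rho}
\rho_n:=\sup_{\|x_1\|,\ldots,\|x_n\|\leq1}\EM\Big\|\sum_{k=1}^n\eps_kx_k\Big\|\leq Kn^{1/q}\qquad(n\geq0).
\end{equation}
For a reader who prefers not to quote Theorem \ref{th:MP}, Section 3 derives (\ref{eq:rho}) directly from (\ref{eq:stable}) when $1<p<2$.

The proof in \cite{HH}, which follows work on the i.i.d.\ case \cite{HH0}, truncates the summands at quantiles depending on $n$. It controls the bounded parts by the Marcus--Pisier inequality \cite{MaP}, and then estimates three series separately. Its converse uses the convergence theorem for quasimartingales and a second result of Maurey and Pisier, which characterizes stable type by an SLLN. The extensions due to Li, Qi and Rosalsky \cite{LQR1,LQR2} and to Th\`anh \cite{T} keep the quantile truncation and the Marcus--Pisier bound, and the converse in \cite{T} also goes through the SLLN. None of these steps is needed below.

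The method of Lemma \ref{lem:layers} is borrowed from multiplier inequalities for the central limit theorem \cite[Chapter 10]{LT}. The closest statement is that of Han and Wellner \cite[Theorem 1]{HW}, where the multipliers are independent of the vectors. Here the multipliers are the norms $\|\va X_k\|$, and their dependence on the directions is harmless because (\ref{eq:rho}) is uniform over the unit ball. The weights $w_n$ below, together with their tail sums, appear in \cite[Sections 3 and 4]{LQR1}. Our contribution is to notice that the single concave function $\min(u,u^{1/q})$ replaces the whole truncation argument, and that summation by parts turns the quasimartingale property into (\ref{eq:stable}) itself.

\section{A short proof of the quasimartingale characterization.}

The property to be studied is the following.

\begin{definition}
Let $1\leq p<2$, let $\va X=(\va X_k)$ be a sequence of independent centered $\B$-valued r.v., and let $\F_n:=\sigma(\va X_1,\ldots,\va X_n)$. One calls $(\va S_n/n^{1/p})$ a quasimartingale when
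\[
V(\va X):=\sum_{n=1}^\infty\EM\Big\|\EM\Big(\frac{\va S_{n+1}}{(n+1)^{1/p}}-\frac{\va S_n}{n^{1/p}}\,\Big|\,\F_n\Big)\Big\|<\infty.
\]
\end{definition}

\begin{remark}
As $\EM(\va S_{n+1}|\F_n)=\va S_n$, we have
\begin{equation}\label{eq:V}
V(\va X)=\sum_{n=1}^\infty w_n\,\EM\|\va S_n\|,\qquad
w_n:=\frac1{n^{1/p}}-\frac1{(n+1)^{1/p}}=\frac1p\int_n^{n+1}\frac{ds}{s^{1+1/p}}.
\end{equation}
\end{remark}

\begin{theorem}[Hechner--Heinkel \cite{HH}]\label{th:main}
For $1<p<2$, these two assertions are equivalent:
\begin{enumerate}
\item $\B$ has stable type $p$.
\item $(\va S_n/n^{1/p})$ is a quasimartingale whenever the $\va X_k$ are independent centered $\B$-valued r.v.\ satisfying
\begin{equation}\label{eq:g}
\int_0^\infty g(t)^{1/p}\,dt<\infty,\qquad\text{where }g(t):=\sup_{k\geq1}\PM(\|\va X_k\|>t).
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of $1\Longrightarrow2$.}
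Take $q>p$ and $K$ as in (\ref{eq:rho}), and put
\[
\varphi(u):=\min(u,u^{1/q})\qquad(u\geq0).
\]
This function is concave and increasing. It equals $u^{1/q}$ at every integer $u\geq0$, so (\ref{eq:rho}) reads $\rho_n\leq K\varphi(n)$.

\begin{lemma}\label{lem:layers}
If (\ref{eq:rho}) holds and the $\va X_k$ are independent and centered, then
\[
\EM\|\va S_n\|\leq2K\int_0^\infty\varphi\big(ng(t)\big)\,dt\qquad(n\geq1).
\]
\end{lemma}

\begin{proof}
For $t>0$ let $I_t:=\{k\leq n:\|\va X_k\|>t\}$, so that $\EM\card I_t\leq ng(t)$. An index $k\leq n$ belongs to $I_t$ exactly when $t<\|\va X_k\|$, hence
\[
\sum_{k=1}^n\eps_k\va X_k=\int_0^\infty\sum_{k\in I_t}\eps_k\frac{\va X_k}{\|\va X_k\|}\,dt.
\]
Conditionally on the $\va X_k$, the integrand is a Rademacher sum of $\card I_t$ unit vectors, so its expected norm is at most $K\varphi(\card I_t)$. The usual symmetrization inequality \cite[Lemma 6.3]{LT}, Tonelli's theorem and Jensen's inequality give, in this order,
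\begin{align*}
\EM\|\va S_n\|\leq2\,\EM\Big\|\sum_{k=1}^n\eps_k\va X_k\Big\|
&\leq2K\int_0^\infty\EM\,\varphi(\card I_t)\,dt\\
&\leq2K\int_0^\infty\varphi\big(ng(t)\big)\,dt.\qedhere
\end{align*}
\end{proof}

It remains to sum over $n$. For $0<a\leq1$, the integral formula for $w_n$ and the substitution $u=sa$ yield
\begin{equation}\label{eq:scale}
\sum_{n=1}^\infty w_n\varphi(na)\leq\frac1p\int_1^\infty\frac{\varphi(sa)}{s^{1+1/p}}\,ds
=\frac{a^{1/p}}p\int_a^\infty\frac{\varphi(u)}{u^{1+1/p}}\,du,
\end{equation}
and for $a=0$ the sum vanishes. Since $1<p<q$, the last integral converges even over $(0,\infty)$, where its value is $\frac p{p-1}+\frac{pq}{q-p}$. Take $a=g(t)$ and integrate in $t$. By (\ref{eq:V}) and Lemma \ref{lem:layers},
\[
V(\va X)\leq2K\Big(\frac1{p-1}+\frac q{q-p}\Big)\int_0^\infty g(t)^{1/p}\,dt<\infty.
\]

\medskip
\noindent\textbf{Proof of $2\Longrightarrow1$.}
On the Banach space $\ell_\infty(\B)$ of bounded sequences $y=(y_k)$, consider the continuous seminorms
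\[
y\longmapsto\sum_{n=1}^Nw_n\,\EM\Big\|\sum_{k=1}^n\eps_ky_k\Big\|\qquad(N\geq1).
\]
For each $y$ the r.v.\ $\eps_ky_k$ are uniformly bounded, so they satisfy (\ref{eq:g}). By assertion 2 and (\ref{eq:V}), the seminorms are therefore pointwise bounded. The uniform boundedness principle provides a constant $C$ such that
\begin{equation}\label{eq:ub}
\sum_{n=1}^\infty w_n\,\EM\Big\|\sum_{k=1}^n\eps_ky_k\Big\|\leq C\sup_k\|y_k\|\qquad\text{for all }y\in\ell_\infty(\B).
\end{equation}
Given $x_1,\ldots,x_m\in\B$, set $y_k:=k^{1/p}x_k$ for $k\leq m$ and $y_k:=0$ for $k>m$. Because $\sum_{n\geq k}w_n=k^{-1/p}$,
\[
\sum_{k=1}^m\eps_kx_k=\sum_{n=1}^\infty w_n\sum_{k=1}^n\eps_ky_k.
\]
The triangle inequality and (\ref{eq:ub}) now give (\ref{eq:stable}). This proves Theorem \ref{th:main}.\qed

\section{Can one avoid quoting the Maurey--Pisier theorem?}

The only fact about the geometry of Banach spaces used above is (\ref{eq:rho}). It is not new, but we include an elementary proof, so that Theorem \ref{th:main} can be checked from the definitions. The ingredients are standard: Yurinskii's martingale bound for the variance of a norm (see \cite{dA}), the embedding of $\ell_1^m$ in $\ell_\infty^{2^m}$ by sign vectors, and the submultiplicativity argument of \cite{P}.

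\begin{proposition}\label{prop:rho}
If $1<p<2$ and $\B$ satisfies (\ref{eq:stable}), then (\ref{eq:rho}) holds for some $q\in(p,2)$ and some $K$.
\end{proposition}

The proof applies the next estimate twice. The sums $\va W_i$ in it need not be independent.

\begin{lemma}\label{lem:blocks}
For $1\leq i\leq m$, let $\va W_i=\sum_k\eps_kx_{ik}$ be finite sums in $\B$ with $\EM\|\va W_i\|\leq A$ and $\sum_k\|x_{ik}\|^2\leq\sigma^2$. If $\delta$ is uniform on $\{-1,1\}^m$ and independent of $(\eps_k)$, then
\[
\EM\Big\|\sum_{i=1}^m\delta_i\va W_i\Big\|\leq\rho_m\,(A+\sigma\sqrt m).
\]
\end{lemma}

\begin{proof}
Reversing $\eps_k$ changes $\|\va W_i\|$ by at most $2\|x_{ik}\|$. So the $k$-th increment of the martingale $\EM(\|\va W_i\|\mid\eps_1,\ldots,\eps_k)$ has modulus at most $\|x_{ik}\|$, and orthogonality of the increments gives $\Var\|\va W_i\|\leq\sigma^2$. Averaging first over $\delta$, we obtain
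\[
\EM\Big\|\sum_i\delta_i\va W_i\Big\|\leq\rho_m\,\EM\max_i\|\va W_i\|
\leq\rho_m\Big(A+\Big(\sum_i\Var\|\va W_i\|\Big)^{1/2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
\emph{Step 1: $\rho_m<m^{1/p}$ for some $m\geq2$.}
Suppose not. Then $(2n)^{-1/p}\rho_n\geq2^{-1/p}>\frac12$ for all $n\geq2$. So every block of indices $n<k\leq2n$, with $n\geq2$, carries vectors such that
\[
\|x_k\|\leq(2n)^{-1/p}\leq k^{-1/p}\qquad\text{and}\qquad\EM\Big\|\sum_{n<k\leq2n}\eps_kx_k\Big\|\geq\frac12.
\]
Fix $m$. As $p<2$, we can choose $2^m$ disjoint blocks so far out that the sum of $k^{-2/p}$ over their union is at most $1/m$. Label the corresponding sums as $\va Z_s$, $s\in\{-1,1\}^m$, and put $\va W_i:=\sum_ss_i\va Z_s$. By (\ref{eq:stable}), Lemma \ref{lem:blocks} applies with $A=C$ and $\sigma^2=1/m$.

For a fixed value of $\delta$, the sum $\sum_i\delta_i\va W_i=\sum_s\langle\delta,s\rangle\va Z_s$ is $m\va Z_\delta$ plus an independent centered r.v. By Jensen's inequality its expected norm is at least $m/2$. Since (\ref{eq:stable}) also gives $\rho_m\leq Cm^{1/p}$, we get
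\[
\frac m2\leq\EM\Big\|\sum_{i=1}^m\delta_i\va W_i\Big\|\leq(C+1)\rho_m\leq C(C+1)\,m^{1/p}.
\]
This fails for large $m$, because $p>1$.

\emph{Step 2: iteration.}
Take $m$ from Step 1 and $q\in(p,2)$ with $\rho_m\leq m^{1/q}$. Cut a Rademacher sum of $mn$ vectors of the unit ball into $m$ sums $\va W_i$ of $n$ terms each. Then $\sum_i\va W_i$ has the same law as $\sum_i\delta_i\va W_i$, so Lemma \ref{lem:blocks} gives
\[
\rho_{mn}\leq m^{1/q}\big(\rho_n+\sqrt{mn}\big).
\]
Thus $r_j:=m^{-j/q}\rho_{m^j}$ satisfies $r_{j+1}\leq r_j+\sqrt m\;m^{-j(1/q-1/2)}$, and $R:=\sup_jr_j$ is finite since $q<2$. Given $n\geq1$, choose $j$ with $n\leq m^j<mn$. Appending zero vectors shows that $\rho_n\leq\rho_{m^j}\leq R\,m^{1/q}n^{1/q}$.
\end{proof}

\section{Does the argument cover $p=1$?}

It does, provided that (\ref{eq:rho}) is taken from Theorem \ref{th:MP}, since Proposition \ref{prop:rho} assumes $p>1$. We recover the endpoint result stated in the last section of \cite{HH}.

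\begin{theorem}
These two assertions are equivalent:
\begin{enumerate}
\item $\B$ has stable type $1$.
\item $(\va S_n/n)$ is a quasimartingale whenever the $\va X_k$ are independent centered $\B$-valued r.v.\ satisfying
\[
\int_0^\infty\sup_{k\geq1}\PM\big(\|\va X_k\|\ln(1+\|\va X_k\|)>u\big)\,du<\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of $2\Longrightarrow1$ in Section 2 applies unchanged. For $1\Longrightarrow2$, keep the notation $g$ of (\ref{eq:g}). The substitution $u=t\ln(1+t)$ shows that $\int_0^\infty g(t)\ln(1+t)\,dt<\infty$. As $g\leq1$, the function $g$ is integrable too. When $p=1$, the right side of (\ref{eq:scale}) equals $a\ln\frac1a+\frac q{q-1}a$. The inequality $a\ln(b/a)\leq b$, with $b=(1+t)^{-2}$, gives $a\ln\frac1a\leq2a\ln(1+t)+(1+t)^{-2}$. Taking $a=g(t)$ and using Lemma \ref{lem:layers} as before,
\[
V(\va X)\leq2K\int_0^\infty\Big(2g(t)\ln(1+t)+\frac1{(1+t)^2}+\frac{q\,g(t)}{q-1}\Big)dt<\infty.\qedhere
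\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{dA} A. de Acosta, Inequalities for $B$-valued random vectors with applications to the strong law of large numbers, \emph{Ann. Probab.} 9 (1981), 157--161.

\bibitem{HW} Q. Han and J. A. Wellner, Convergence rates of least squares regression estimators with heavy-tailed errors, \emph{Ann. Statist.} 47 (2019); arXiv:1706.02410.

\bibitem{HH0} F. Hechner and B. Heinkel, The Marcinkiewicz--Zygmund LLN in Banach spaces: a generalized martingale approach, \emph{J. Theoret. Probab.} 23 (2010), 509--522.

\bibitem{HH} F. Hechner and B. Heinkel, A quasimartingale characterization of $p$-stable type Banach spaces, arXiv:1006.1541 (2010).

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LQR1} D. Li, Y. Qi and A. Rosalsky, A refinement of the Kolmogorov--Marcinkiewicz--Zygmund strong law of large numbers, \emph{J. Theoret. Probab.} 24 (2011); arXiv:1008.4341.

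\bibitem{LQR2} D. Li, Y. Qi and A. Rosalsky, A characterization of a new type of strong law of large numbers, \emph{Trans. Amer. Math. Soc.} 368 (2016); arXiv:1210.6336.

\bibitem{MaP} M. B. Marcus and G. Pisier, Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes, \emph{Acta Math.} 152 (1984), 245--301.

\bibitem{MP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \emph{Studia Math.} 58 (1976), 45--90.

\bibitem{P} G. Pisier, Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$, \emph{C. R. Acad. Sci. Paris S\'er. A} 277 (1973), 991--994.

\bibitem{T} L. V. Th\`anh, On the $(p,q)$-type strong law of large numbers for sequences of independent random variables, arXiv:2008.01306 (2020).

\end{thebibliography}

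\end{document}
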